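# Density of Linearization Errors among the Coprime Factor Perturbations of Oseen Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heiland showed that an error in the linearization point of the Navier–Stokes equations acts as a coprime factor perturbation. We prove a converse for two-dimensional flows with Robin boundary control in which a wall meets the stress-free outflow at a right angle. The sensors must satisfy a nondegeneracy condition, which is necessary and holds for independent averages over disjoint convex polygons. Up to an arbitrarily small change of the output injection, every real, stable, strictly proper perturbation of the factors is then an $H_\infty$ limit of perturbations caused by smooth solenoidal errors supported near that corner. Hence the coprime factor margin of every finite-dimensional stabilizing controller is exact for linearization errors. The errors have small stream functions but need not be small in Heiland's norm. Once one such error has been added, however, any finitely many prescribed perturbations can be approximated by further errors that are arbitrarily small in $C^l$.

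## 1. Introduction

Controllers for steady flows are commonly designed for the Oseen system, whose linearization point is never known exactly. Heiland [8] showed that an error $\delta_v$ in this point perturbs the left coprime factors $[N\ M]$ of the transfer function. He also showed that the perturbation tends to zero in $H_\infty$ as $\delta_v\to0$ in $H^{3/2+\varepsilon_0}$. A controller thus tolerates the error once the perturbation is smaller than its coprime factor margin.

This reasoning forgets where the perturbation comes from. A linearization error is a time-independent vector field that enters through a first order differential operator. The margin guards against all stable transfer functions of a given norm. One may hope that linearization errors fill only a thin part of that ball, so that a finer uncertainty model would certify a larger margin. We show that they fill a dense subset of its strictly proper part.

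We use the two-dimensional setup of [8] and confine the errors to an arbitrarily small neighbourhood of a right-angled corner between wall and outflow (Section 2). The sensors are subject to one assumption (Section 3). We introduce a notion of convergence that preserves stability and implies $H_\infty$ convergence (Section 4). By successive limits of small-scale flows we obtain arbitrary finite-rank couplings in a constrained region of the corner (Section 5). These couplings realize a dynamic compensator inside the fluid, which we design to produce the prescribed factors (Section 6). The main theorem and its consequences follow in Section 7.

Coprime factor and gap uncertainty have been applied to flows in [1, 10]. The robustness results of [1, 8] give sufficient conditions. For unstructured perturbations the margin is known to be exact [6, 11], but this does not show that a destabilizing perturbation comes from a flow. The sensitivity of eigenvalues and resolvent norms to the base flow is studied in [3, 4]. We know of no earlier description of the transfer functions that base flow changes can produce.

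Several ideas are taken from elsewhere. The stress that small eddies generate in response to a uniform velocity is the anisotropic kinetic alpha effect of Frisch, She and Sulem [7]. Reaching nonlocal forms through a hierarchy of limits is the strategy of Camar-Eddine and Seppecher [5] for elasticity, and we use Tartar's oscillating test functions [15]. Prescribed finite-dimensional dynamics have been realized in scalar parabolic equations by other methods; see [13]. The compensator design is a form of the Youla parametrization [16]. The corner argument for the sensors is that of Ikehata [9] and Blåsten [2].

The contribution has two parts, both under the assumptions above. First, we determine the closure of the coprime factors generated by linearization errors. It follows that the margin used in [1, 8] cannot be enlarged. Second, we show that the convergence in [8] is not uniform over forced steady flows whose nominal factors and output injections are close to given ones. The construction is qualitative and gives no bound on the amplitude of the errors.

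## 2. Problem Setup

### 2.1. The System Equations

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain. Its boundary consists of an inflow $\Gamma_{\rm in}$, walls $\Gamma_w$, an outflow $\Gamma_{\rm out}$, and $m\ge1$ smooth control arcs $\Gamma_i$. The closures of $\Gamma_1,\dots,\Gamma_m,\Gamma_{\rm out}$ are disjoint. Fix $\nu,\gamma>0$ and nonzero real shape functions $g_i\in H^{1/2}(\Gamma_i)$. As in [8], let $v_\infty\in H^{3/2+\varepsilon_0}$ be a steady solution of the Navier–Stokes equations without body force.

With $\sigma(v,p)=\nu(\nabla v+\nabla v^{\mathsf T})-pI$, the linearization at a solenoidal field $U$ is
$$
\dot v+(U\cdot\nabla)v+(v\cdot\nabla)U-\operatorname{div}\sigma(v,p)=0,\qquad \operatorname{div}v=0.
$$
The boundary conditions are $v=0$ on $\Gamma_{\rm in}\cup\Gamma_w$, $\sigma\mathbf n=0$ on $\Gamma_{\rm out}$, and $v+\gamma\sigma\mathbf n=-g_iu_i\mathbf n$ on $\Gamma_i$.

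We assume that a straight wall meets a straight piece of $\Gamma_{\rm out}$ at a right angle, as in the cylinder wake of [8]. Let $\mathcal O$ be the intersection of $\Omega$ with an arbitrarily small disc about this corner. After an isometry and a change of the unit of length,
$$
\mathcal O=\{x:\ x_2>|x_1|,\ |x|<6\},
$$
with the wall on $x_2=-x_1$ and the outflow on $x_2=x_1$. The admissible errors are
$$
\mathcal D=\{\nabla^\perp\Psi:\ \Psi\in C_c^\infty(\mathcal O;\mathbb R)\},\qquad |\nabla^\perp\Psi|_*:=\sup|\Psi|,
$$
where $\nabla^\perp=(-\partial_2,\partial_1)$. For $\delta\in\mathcal D$, the field $v_\infty+\delta$ is an exact steady state with the same boundary data and a smooth force supported in $\mathcal O$.

### 2.2. Weak Formulation

Let $V^1$ be the space of solenoidal $H^1$ fields that vanish on $\Gamma_{\rm in}\cup\Gamma_w$, and let $V^0$ be its closure in $L^2$. Put
$$
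Dw=(\partial_1w_1-\partial_2w_2,\ \partial_1w_2+\partial_2w_1).
$$
The Oseen operator $A_U$ is defined by $(-A_Uv,w)=a_U(v,w)$, where $a_U=a_\gamma+b_U$ and
$$
a_\gamma(v,w)=\nu\int_\Omega Dv\cdot\overline{Dw}+\frac1\gamma\sum_i\int_{\Gamma_i}v\cdot\bar w,\qquad
b_U(v,w)=\int_\Omega\big((U\cdot\nabla)v+(v\cdot\nabla)U\big)\cdot\bar w .
$$
We write $a=a_{v_\infty}$. By Korn's inequality $a_\gamma$ is coercive on $V^1$. Moreover $|b_U(v,w)|\le c\|v\|_1\|w\|$.

For a real $2\times2$ matrix field $\alpha$ let
$$
q_\alpha(v,w)=\int_\Omega(\alpha v)\cdot\overline{Dw}.
$$
If $|U||v||w|$ vanishes near $\partial\Omega$, integration by parts gives
$$
b_U(v,w)=q_\alpha(v,w)\quad\text{with}\quad \alpha=-\begin{pmatrix}U_1&-U_2\\U_2&U_1\end{pmatrix}. \tag{1}
$$

### 2.3. Notation and Basic Definitions

The $L^2$ and $H^1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. Spaces are complexified, but all system data are real. Constants $c$ do not depend on the sequence index $n$.

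Let $\mathcal A$ be the algebra of functions that are holomorphic for $\operatorname{Re}s>0$ and continuous on $\{\operatorname{Re}s\ge0\}\cup\{\infty\}$, with the $H_\infty$ norm. The *real, stable, strictly proper* functions are the elements of $\mathcal A$ that are real for real $s$ and vanish at $\infty$. They form the space $\mathcal A_0$, in which the rational functions are dense. For $k$ outputs we set
$$
\mathcal T=[\,0\ \ I_k\,]+\mathcal A_0^{k\times(m+k)}.
$$

## 3. The Oseen System and its Sensors

The input operator
$$
(Bu,w)=-\frac1\gamma\sum_iu_i\int_{\Gamma_i}g_i\,\mathbf n\cdot\bar w
$$
is bounded into $V^0$ by the normal trace theorem. The output is $Cv=((v,\eta_j))_{j=1}^k$ with real weights $\eta_j\in L^2$ that vanish on $\mathcal O$.

**Assumption 3.1.** If $\operatorname{Re}s\ge0$, $\mu\in\mathbb C^k$, and $w\in V^1$ vanishes on $\mathcal O$ and satisfies
$$
s(v,w)+a(v,w)=\mu^*Cv \tag{2}
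$$
for all $v\in V^1$, then $\mu=0$.

The field $v_\infty$ is real analytic in $\Omega$ [12]. So is every local solution of the homogeneous resolvent equation or its adjoint, because its stream function solves an elliptic equation with analytic coefficients. This is the only unique continuation principle that we use.

**Lemma 3.2.** *Assumption 3.1 holds if the $\eta_j$ are linearly independent, constant on each of finitely many disjoint closed convex polygons in $\Omega\setminus\mathcal O$, and zero elsewhere.*

*Proof.* Let $\eta=\sum\mu_j\eta_j$. Equation (2) gives $-\nu\Delta w+\nabla p=\eta+F$, where $F$ is a first order expression in $w$. By analyticity $w=0$ outside the polygons, and we may take $p=0$ there. By interior regularity $w\in C^1(\Omega)$. Thus $F$ is continuous and vanishes at the vertices.

Use coordinates in which a polygon coincides near a vertex with the sector $|\arg(x_1+ix_2)|\le\theta$, where $\theta<\pi/2$. Test $\Delta p=\operatorname{div}(\eta+F)$ with a cutoff of the harmonic function $e^{-\lambda(x_1\pm ix_2)}$. As $\lambda\to\infty$, the pressure term is exponentially small and the term with $F$ is $o(1/\lambda)$. If $\eta=(\eta',\eta'')$ on the polygon, the remaining term is $\lambda^{-1}(\eta'\pm i\eta'')\sin2\theta$, up to an exponentially small error. Hence $\eta=0$ on every polygon, and $\mu=0$. ∎

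## 4. Transfer functions and their limits

A *system* consists of:

- Hilbert spaces $X\subset Z$ with compact embedding;
- a bounded form $\mathfrak a$ on $X$ that satisfies Gårding's inequality;
- bounded operators $B:\mathbb C^m\to Z$, $L:\mathbb C^k\to Z$ and $C:Z\to\mathbb C^k$.

A *solution* is a tuple $(s,u,y,v)$ with $\operatorname{Re}s\ge0$, $v\in X$, and
$$
s(v,w)+\mathfrak a(v,w)=(Bu+Le,w)\quad\text{for all }w\in X,\qquad e=Cv+y. \tag{3}
$$
The system is *stable* if $u=y=0$ implies $v=0$.

The form defines an analytic semigroup with compact resolvent on the closure of $X$ in $Z$. So stability means exponential stability of the system with output injection $L$. In that case the map $T(s):(u,y)\mapsto e$ belongs to $\mathcal T$. It is also bounded and holomorphic on a sector $|\arg s|<\pi/2+\theta$ with $\theta>0$. For the Oseen system it is the pair of factors used in [8]:
$$
T_{U,L}=[N\ M]=[\,0\ \ I\,]+C(sI-A_U-LC)^{-1}[B\ \ L].
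$$

**Lemma 4.1.** *Let $\Sigma_n$ and $\Sigma$ be systems with $\sup\|C_n\|<\infty$. Assume:*

*(a) All solutions of $\Sigma_n$ satisfy $|s|\|v\|\le c(|u|+|y|+\|v\|)$.*

*(b) Let $(s_n,u_n,y_n,v_n)$ be solutions of $\Sigma_n$, along any subsequence, with $|s_n|+|u_n|+|y_n|+\|v_n\|$ bounded. Then along a further subsequence $(s_n,u_n,y_n,\|v_n\|,C_nv_n)\to(s,u,y,\|v\|,Cv)$ for a solution $(s,u,y,v)$ of $\Sigma$.*

*If $\Sigma$ is stable, then $\Sigma_n$ is stable for large $n$, and $\|T_n-T\|_{H_\infty}\to0$.*

*Proof.* For large $n$ all solutions satisfy $\|v\|\le c(|u|+|y|)$. Otherwise there are solutions with $\|v_n\|=1$ and $(u_n,y_n)\to0$. By (a) the $s_n$ are bounded, and then (b) contradicts the stability of $\Sigma$.

Hence $\Sigma_n$ is stable, and (a) gives $|T_n(s)-[0\ I]|\le c/|s|$. By (b), $T_n(s_n)\to T(s)$ whenever $s_n\to s$. These two facts imply uniform convergence. ∎

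Condition (a) will come from the following estimate. Suppose that $E\ge0$ and
$$
\operatorname{Re}\mathfrak a(v,v)\ge E(v)-c\|v\|^2,\qquad |\operatorname{Im}\mathfrak a(v,v)|\le c\big(E(v)+\|v\|^2\big).
$$
Taking $w=v$ in (3) gives
$$
|s|\|v\|^2+E(v)\le c\,(|u|+|y|+\|v\|)\|v\|. \tag{4}
$$

Consider now pairs $(X,q)$, where $X\subset V^1$ is a closed subspace and $q$ is a bounded form on $X$ such that $a_\gamma+q$ satisfies Gårding's inequality. Let $\Sigma(X,q;U,L)$ be the system with $Z=V^0$, form $a_U+q$, injection $L$, and the operators $B,C$ of Section 3.

**Definition 4.2.** The pair $(X,q)$ is *attainable* if the following holds for every $L$, every $\varepsilon>0$, and every finite set of flows $U\in v_\infty+\mathcal D$ for which $\Sigma(X,q;U,L)$ is stable. There is one $\delta\in\mathcal D$ with $|\delta|_*<\varepsilon$ such that, for all these $U$, the operator $A_{U+\delta}+LC$ is exponentially stable and $T_{U+\delta,L}$ is within $\varepsilon$ of the transfer function of $\Sigma(X,q;U,L)$.

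We write $(X_n,q_n)\to(X,q)$ if (a) and (b) hold for each $U\in v_\infty+\mathcal D$ and each $L$. By Lemma 4.1, limits of attainable pairs are attainable. So are limits of $(V^1,b_{\delta_n})$ with $|\delta_n|_*\to0$.

We also need Rudin's description of closed ideals, in the following special case.

**Theorem 4.3** ([14]). *A closed ideal of $\mathcal A$ whose elements have no common zero other than $\infty$ is either $\mathcal A$ or $e^{-\tau s}\{f\in\mathcal A:f(\infty)=0\}$ for some $\tau\ge0$.*

*Remark 4.4.* Suppose that such an ideal contains a function $f\ne0$ that is bounded and holomorphic on a sector $|\arg s|<\pi/2+\theta$. Then $\tau>0$ is impossible. Indeed, $f$ would decay exponentially along a boundary ray of a slightly rotated half plane, and its logarithmic integral would diverge. So the ideal contains every element of $\mathcal A$ that vanishes at $\infty$.

## 5. Limits of Oseen operators

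The constructions of this section take place in the convex quadrilateral
$$
\omega=\{x:\ |x_1|<x_2<\min(x_1+2,\,3)\}\subset\mathcal O.
$$

### 5.1. First order terms

In the cell problem that follows, all fields are real and we identify $\mathbb R^2$ with $\mathbb C$. Then $D=\partial_1+i\partial_2$ and $\nabla^\perp=iD$. The matrix in (1) is multiplication by $-U$. We call a real matrix *conformal* if it acts as $\xi\mapsto\lambda\xi$, and *anticonformal* if it acts as $\xi\mapsto\lambda\bar\xi$. Every matrix is a sum of one of each kind.

For bounded $\tau$ supported in the unit disc, put
$$
\psi=-\frac1{4\pi\nu}\operatorname{Im}\Big(\frac{\bar z}{z}*\tau\Big),\qquad \mathcal K\tau=\nabla^\perp\psi. \tag{5}
$$
Then $\nu\Delta^2\psi+\operatorname{Im}\bar D^2\tau=0$. Equivalently, $\int(\nu D\mathcal K\tau+\tau)\cdot Dw=0$ for all solenoidal test fields $w$. The kernel of $\mathcal K$ is $O(1/|z|)$, so $\mathcal K$ is bounded in $L^\infty$.

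For a smooth matrix field $\beta$ supported in the unit disc, define matrices $m_j$ by
$$
m_j\xi=\int(\beta\mathcal K)^{j-1}\beta\xi .
$$

**Lemma 5.1.** *(i) There is a $\beta$, given by multiplication by $-\nabla^\perp\Psi$ with $\Psi\in C_c^\infty$, such that $m_1=m_2=0$ and $m_3$ is conformal and nonzero.*

*(ii) There is a conformal $\beta$ such that $m_1=0$ and $m_2$ is anticonformal and nonzero.*

*Proof.* Let $\beta$ be multiplication by $\Delta^2\zeta$, where $\zeta\in C_c^\infty$ is complex valued. Then $m_1=0$, and $\mathcal K\beta\xi$ has the stream function $\psi_1=-\nu^{-1}\operatorname{Im}(\xi\bar D^2\zeta)$. Therefore
$$
m_2\xi=-\frac1{2\nu}\int\Delta^2\zeta\,\big(\xi D\bar D^2\zeta-\bar\xi D^3\bar\zeta\big)=\frac{\bar\xi}{2\nu}\int\Delta^2\zeta\,D^3\bar\zeta .
$$
The first term vanishes because it pairs $\zeta$ with an odd order derivative of itself. For $\zeta=\zeta_0e^{i\lambda x_1}$ with real $\zeta_0\neq0$ and large $\lambda$, the last integral is nonzero. This proves (ii).

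For (i) take $\zeta=-iD\Xi$ with real $\Xi$, so that $\Psi=\Delta^2\Xi$. Now $m_2=0$, again because the order is odd. We have $\psi_1=\nu^{-1}\xi\cdot\nabla\Delta\Xi$. With $\{f,g\}=\partial_1f\,\partial_2g-\partial_2f\,\partial_1g$, the stream function $\psi_2$ of $\mathcal K\beta\mathcal K\beta\xi$ satisfies
$$
\nu\Delta^2\psi_2=\{\psi_1,\Delta\Psi\}+\{\Psi,\Delta\psi_1\},\qquad
m_3\xi=\int D\Psi\,D\psi_2=-\int D^2\Xi\,\Delta^2\psi_2 .
$$
Thus $m_3\xi$ is a cubic differential expression in $\Xi$. By polarization, such an expression vanishes for all $\Xi$ exactly when its symmetrized symbol vanishes for $\kappa_1+\kappa_2+\kappa_3=0$.

Assign the wave vectors $\kappa_1,\kappa_2,\kappa_3$ to $\psi_1,\Psi,D^2\Xi$. Up to a nonzero constant and the factor $|\kappa_1\kappa_2\kappa_3|^4$, the symbol is
$$
(\kappa_1\times\kappa_2)(|\kappa_2|^2-|\kappa_1|^2)\Big(\frac{\xi}{\kappa_1}+\frac{\bar\xi}{\bar\kappa_1}\Big)\frac1{\bar\kappa_3^2}.
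$$
Since $1/\kappa_1+1/\kappa_2=-\kappa_3^2/(\kappa_1\kappa_2\kappa_3)$, its sum over all permutations is
$$
-(\kappa_1\times\kappa_2)\sum_{\rm cyclic}(|\kappa_2|^2-|\kappa_1|^2)\Big(\frac{\xi}{\kappa_1\kappa_2\kappa_3}\,\frac{\kappa_3^2}{\bar\kappa_3^2}+\frac{\bar\xi}{\overline{\kappa_1\kappa_2\kappa_3}}\Big).
$$
The coefficient of $\bar\xi$ telescopes to zero. At $(1,\,2i,\,-1-2i)$ the coefficient of $\xi$ is a nonzero multiple of $3(\kappa_3^2/\bar\kappa_3^2-1)\neq0$. ∎

Replacing $\beta(z)$ by $te^{i\theta}\beta(e^{-i\theta}z)$ preserves the type of the profile. It multiplies $m_3$ in (i) by $t^3e^{i\theta}$ and $m_2$ in (ii) by $t^2e^{3i\theta}$. Thus every conformal matrix occurs in (i), and every anticonformal matrix occurs in (ii).

**Lemma 5.2.** *The pair $(V^1,q_\alpha)$ is attainable for every $\alpha\in C_c^\infty(\omega;\mathbb R^{2\times2})$.*

*Proof.* Let either $\alpha$ be conformal and $j=3$, or $\alpha$ be anticonformal and $j=2$. We construct $\alpha_n$ such that
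$$
(V^1,q_{\alpha_0+\alpha_n})\to(V^1,q_{\alpha_0+\alpha})\quad\text{for every }\alpha_0\in C_c^\infty(\omega;\mathbb R^{2\times2}).
$$
For $j=3$ we will have $q_{\alpha_n}=b_{\delta_n}$ with $|\delta_n|_*\le c/n$. With $\alpha_0=0$, this proves the lemma for conformal fields. For $j=2$ the $\alpha_n$ will be conformal. With conformal $\alpha_0$, the general case then follows.

*The flow.* Put $h=n^{-6}$ and $r=n^{j-12}$. Consider the squares $Q$ of a grid of width $h$ that meet $\operatorname{supp}\alpha$, and let $x_Q$ be their centres. By Lemma 5.1, choose uniformly bounded profiles $\beta_Q$ with $m_j=\alpha(x_Q)$ and $m_i=0$ for $i<j$. Set
$$
\alpha_n(x)=\sum_Q\frac1{nr}\,\beta_Q\Big(\frac{x-x_Q}r\Big).
$$
By (1), these fields have the properties announced above.

*The correctors.* For $\xi\in\mathbb R^2$ solve $\tau=n^{-1}\beta_Q(\xi+\mathcal K\tau)$ by a Neumann series. Then
$$
\|\tau\|_\infty\le c|\xi|/n,\qquad \int\tau=n^{-j}\big(\alpha(x_Q)\xi+O(|\xi|/n)\big).
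$$
With $\psi$ from (5), let $\psi_Q=r\psi((x-x_Q)/r)$ and $\tau_Q=r^{-1}\tau((x-x_Q)/r)$. Expanding the kernel in (5) shows that on the annulus $h/4\le|x-x_Q|\le h/2$,
$$
|\nabla^i\psi_Q|\le c\,rh^{-i}\Big(n^{-j}+\frac r{nh}\Big)|\xi|\le c\,h^{2-i}|\xi|,\qquad 0\le i\le4. \tag{6}
$$
Let $\theta_Q$ be a cutoff at scale $h$ that passes from $1$ to $0$ within this annulus, and put $\chi_Q=\nabla^\perp(\theta_Q\psi_Q)$. Then $|\chi_Q|\le c|\xi|/n$, and $\tau_Q=\alpha_n(\xi+\chi_Q)$ on $Q$. Extend these objects linearly to $\xi\in\mathbb C^2$ and define
$$
\rho_Q(\xi,w)=\int_Q(\nu D\chi_Q+\tau_Q)\cdot\overline{Dw}.
$$
If $w=\nabla^\perp\varphi$ on $Q$, then $\rho_Q=\nu\int_Q\Delta^2((\theta_Q-1)\psi_Q)\,\bar\varphi$. By (6) the first factor in this integral is $O(h^{-2}|\xi|)$. Since $\rho_Q$ vanishes for affine $\varphi$, Poincaré's inequality gives
$$
|\rho_Q(\xi,w)|\le ch|\xi|\,\|\nabla w\|_{L^2(Q)}. \tag{7}
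$$
Since $\int D\chi_Q=0$ and $rn^{-j}=h^2$, we also have
$$
\rho_Q(\xi,w)=h^2\big(\alpha(x_Q)\xi+O(|\xi|/n)\big)\cdot\overline{Dw}\quad\text{for affine }w. \tag{8}
$$

*The limit.* For $\tilde v\in V^1$ let $\xi_Q$ be its mean over $Q$, and let $\chi$ be the sum of the corresponding $\chi_Q$. Then $\chi\in V^1$ and $\|\chi\|\le c\|\tilde v\|/n$. So for large $n$ every $v\in V^1$ has a unique representation $v=\tilde v+\chi$, and
$$
\begin{aligned}
(a_U+q_{\alpha_0+\alpha_n})(v,w)={}&(a_U+q_{\alpha_0})(\tilde v,w)+\sum_Q\rho_Q(\xi_Q,w)\\
&+(b_U+q_{\alpha_0})(\chi,w)+\sum_Q\int_Q\alpha_n(\tilde v-\xi_Q)\cdot\overline{Dw}.
\end{aligned}
$$
The second line is $o(1)\|\tilde v\|_1\|w\|_1$. For its first term this follows from (1). For its second term use
$$
\|\alpha_n\|_{L^{12/5}(Q)}\|\tilde v-\xi_Q\|_{L^{12}(Q)}\le \frac cn\Big(\frac hr\Big)^{1/6}\|\nabla\tilde v\|_{L^2(Q)}=cn^{-j/6}\|\nabla\tilde v\|_{L^2(Q)}.
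$$
By (7), $|\sum\rho_Q|\le c\|\tilde v\|\|w\|_1$.

Test (3) with $w=\tilde v$ and absorb the term $s(\chi,\tilde v)$. This gives (4) with $E=c\|\tilde v\|_1^2$, and hence (a).

In the situation of (b), a subsequence of $\tilde v_n$ therefore converges to some $v$, weakly in $V^1$ and strongly in $L^2$. Then also $v_n\to v$ in $L^2$. For fixed $w$, replace $\nabla w$ by its mean on each square. By (7) the resulting error in $\sum\rho_Q$ tends to zero, and by (8) we get $\sum\rho_Q\to q_\alpha(v,w)$. This proves (b). ∎

### 5.2. A constraint

Let
$$
W=\{v\in V^1:\ \partial_2v_2=0\text{ in }\omega\},\qquad W_0=\{v\in V^1:\ v=0\text{ in }\omega\}.
$$

**Lemma 5.3.** *The pair $(W,q_\alpha)$ is attainable for every $\alpha\in C_c^\infty(\omega;\mathbb R^{2\times2})$.*

*Proof.* Take a real $\vartheta\in C_c^\infty(\omega)$ and put $\vartheta_n=\vartheta\sin nx_1$. Lemma 5.2 applies to $q_\alpha+q_n$, where
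$$
\begin{aligned}
q_n(v,w)&=\int v_2\Big(\tfrac12\partial_1\vartheta_n\,\overline{(Dw)_1}+\partial_2\vartheta_n\,\overline{(Dw)_2}\Big)\\
&=\int\vartheta_n(\partial_1v_2\,\partial_2\bar w_2-\partial_2v_2\,\partial_1\bar w_2)+\int\partial_2\vartheta_n\,v_2\,\partial_2\bar w_1 .
\end{aligned}
$$
The coefficients in the second line are uniformly bounded, and its first integral is imaginary for $w=v$. So (4) holds with $E=c\|v\|_1^2$. In (b) we may thus assume that the solutions $v^n$ converge weakly in $V^1$ to some $v$.

Functions of $x_1$ commute with $\partial_2$, and $v^n\to v$ in $L^2$. Hence, weakly in $L^2$,
$$
\sin(nx_1)\,\partial_2v^n\rightharpoonup0,\qquad \sin^2(nx_1)\,\partial_2v^n\rightharpoonup\tfrac12\partial_2v .
$$
Test (3) with $w^n=-n^{-2}\nabla^\perp(\varphi\sin nx_1)$, where $\varphi\in C_c^\infty(\omega)$. We have $\partial_1w^n_2=\varphi\sin nx_1+O(1/n)$. The field $w^n$ and its other first derivatives are $O(1/n)$. It follows that
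$$
\nu\sin(nx_1)\,\partial_1v_2^n\rightharpoonup\tfrac12\vartheta\,\partial_2v_2\quad\text{in }L^2(\omega).
$$
For fixed $w$ we conclude that $q_n(v^n,w)\to\frac1{2\nu}\int\vartheta^2\,\partial_2v_2\,\partial_2\bar w_2$. So the sum of this form and $q_\alpha$ is attainable on $V^1$.

Finally, take a sequence of functions $\vartheta$ that tends to infinity locally uniformly in $\omega$. The added form is symmetric and nonnegative, so it can be included in $E$, and (4) holds uniformly. Weak limits of bounded solutions then lie in $W$. For test functions in $W$ the added form vanishes. Hence the pairs converge to $(W,q_\alpha)$. ∎

### 5.3. Nonlocal terms

Every $v\in W$ has in $\omega$ the form
$$
v=(g(x_2),f(x_1)),\qquad Dv=(0,\ f'(x_1)+g'(x_2)),
$$
with $f$ defined on $(-1,3)$ and $g$ on $(0,3)$. The horizontal and vertical segments of $\omega$ thus behave as inextensible fibres. The no-slip condition gives
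$$
f=0\text{ on }(-1,0),\qquad g=0\text{ on }(0,1). \tag{9}
$$

**Theorem 5.4.** *Let $q$ be a real bounded form of finite rank on $W$ that vanishes whenever one of its arguments lies in $W_0$. Then $(W,q)$ is attainable.*

*Proof.* Consider real linear spaces of bounded finite-rank forms on $W$, all of whose members are attainable, that contain every $q_\alpha|_W$ of finite rank. Such spaces exist by Lemma 5.3. By Zorn's lemma there is a maximal one, $\mathcal Q$.

A *bundle* $I$ is a family of parallel fibres indexed by a relatively compact open subinterval of $(-1,3)$ (vertical) or $(0,3)$ (horizontal). Write $v_I$ for the corresponding function $f$ or $g$. Let $\mathcal S(I)$ consist of the functionals $\int\varphi\,v_I$, and let $\mathcal F(I)$ consist of the functionals $\int\varphi''v_I$, with real $\varphi\in C_c^\infty(I)$. All of them are continuous in the $L^2$ norm.

Put $(\ell\otimes\ell')(v,w)=\ell(v)\overline{\ell'(w)}$. Write $I\to I'$ if $\mathcal S(I)\otimes\mathcal F(I')\subset\mathcal Q$.

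*Crossing bundles.* Let $I$ be vertical and $I'$ horizontal, with $I\times I'\subset\omega$. If the only nonzero entry of $\alpha$ is $\alpha_{21}=-\varphi'(x_1)\tilde\varphi(x_2)$, then
$$
q_\alpha(v,w)=\int\tilde\varphi\,v_{I'}\ \overline{\int\varphi''w_I},
$$
because $\int\varphi'=0$. So $I'\to I$. The entry $\alpha_{22}$ gives $I\to I'$ in the same way.

*Relays.* Call a fibre *free* if it is vertical with $x_1>0$ or horizontal with $x_2>1$. Let $K$ be a bundle whose closure consists of free fibres. A stream function that depends only on the index of the fibre and is supported in $K$ can be cut off outside $\omega$ before it reaches the wall. Hence $\mathcal F(K)$ has infinite dimension. Choose $r_n=a_\gamma(\cdot,w_n)\in\mathcal F(K)$ with $w_n\in W$ orthonormal for $a_\gamma$.

Suppose that $I\to K\to I'$. For $\ell\in\mathcal S(I)$, $\ell'\in\mathcal F(I')$ and $q_0\in\mathcal Q$, the forms
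$$
q_n=q_0+r_n\otimes\ell'-\ell\otimes r_n
$$
belong to $\mathcal Q$. On the diagonal the added terms are at most $c\|v\|_1\|v\|$, so (4) holds with $E=c\|v\|_1^2$.

Let bounded solutions $v_n$ converge weakly to $v$. Since $w_n\rightharpoonup0$, testing with $w_n$ gives $r_n(v_n)\to\ell(v)$. Testing with a fixed $w$ then shows that $(W,q_n)\to(W,q_0+\ell\otimes\ell')$. By maximality of $\mathcal Q$ we get $I\to I'$.

*All pairs.* Every fibre crosses a free fibre. Every free fibre meets the convex open set $\omega\cap\{x_1>0,\ x_2>1\}$, in which any two points are joined by a staircase path. So any two fibres are joined by a chain of crossing fibres whose intermediate members are free. Hence they lie in bundles with $I\to I'$.

By partitions of unity, $\mathcal S\otimes\mathcal F\subset\mathcal Q$, where $\mathcal S$ and $\mathcal F$ are the spans of all $\mathcal S(I)$ and all $\mathcal F(I)$. If $\mathcal F$ annihilates $v$, then $f$ and $g$ are affine, and (9) gives $v\in W_0$. So $\mathcal F$, and also $\mathcal S\supset\mathcal F$, is dense in the real annihilator of $W_0$.

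Thus $q$ is a norm limit of elements of $\mathcal Q$. Norm convergence of forms implies (4) uniformly, and hence (a) and (b). ∎

## 6. A compensator inside the flow

Assumption 3.1 is in force throughout this section. We first show that the constraint does not hide the actuators or the sensors from $\omega$.

**Lemma 6.1.** *Let $\operatorname{Re}s\ge0$.*

*(i) If $v\in W_0$ and $s(v,w)+a(v,w)=(Bu,w)$ for all $w\in W$, then $v=0$ and $u=0$.*

*(ii) If $w\in W_0$ satisfies (2) for all $v\in W$, then $w=0$ and $\mu=0$.*

*Proof.* Let $Y$ be a small disc about the point $(\frac12,\frac52)\in\partial\omega$, and let $\phi$ be a solenoidal test field supported in $Y$. Inside $\omega$, replace $\phi$ by $(g(x_2),f(x_1))$, where
$$
f(t)=\phi_2(t,t+2),\qquad g(t+2)=\phi_1(t,t+2)\qquad\text{for }0<t<1,
$$
and $f$ and $g$ are zero elsewhere. The new field is continuous across $\partial\omega\cap\Omega$ and vanishes on the wall. So it belongs to $W$.

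In (i), neither side of the equation depends on $w|_\omega$. Hence $v$ solves the unconstrained homogeneous equation in the connected open set $(\Omega\setminus\bar\omega)\cup Y$. It vanishes on $Y\cap\omega$, so $v=0$ by analyticity.

Any smooth compactly supported data on the $\Gamma_i$ are traces of a field in $W_0$, since the flux can be balanced on $\Gamma_{\rm out}\setminus\bar\omega$. Therefore $u_ig_i=0$ for all $i$, and $u=0$.

In (ii), the same argument gives $w=0$ on $\mathcal O$. By cutting off a stream function, every $v\in V^1$ splits into a field that vanishes outside $\mathcal O$ and a field in $W_0$. So (2) holds on all of $V^1$, and $\mu=0$ by Assumption 3.1. Then $w=0$ by analyticity. ∎

A *compensator* is a system $\dot z=(F+\Lambda)z+Sv+Re$ on $\mathbb R^d$ that exerts the force $Pz$. Here $F$ and $R$ are matrices, and $S:L^2(\omega)\to\mathbb R^d$ and $P:\mathbb R^d\to L^2(\omega)$ are bounded. The *switch* $\Lambda$ is block diagonal with skew-symmetric $2\times2$ blocks. We may take $d$ even by adding a decoupled stable state.

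The closed loop is a system $\hat\Sigma_\Lambda$ on $W\times\mathbb C^d\subset V^0\times\mathbb C^d$. Its form is
$$
\hat a_\Lambda\big((v,z),(w,\zeta)\big)=a(v,w)-(Pz,w)-\zeta^*\big((F+\Lambda)z+Sv\big),
$$
and its operators are $(B,0)$, $(L,R)$ and $(v,z)\mapsto Cv$.

**Lemma 6.2.** *Let $T^1,\dots,T^J\in\mathcal T$, an injection $L$, and $\varepsilon>0$ be given. There are a compensator with $\|R\|<\varepsilon$ and switches $\Lambda^1,\dots,\Lambda^J$ such that each $\hat\Sigma_{\Lambda^i}$ is stable and has a transfer function within $\varepsilon$ of $T^i$.*

*Proof.* *Step 1: stabilization.* The system on $W$ with injection $L$ has a finite-dimensional unstable part. By Lemma 6.1, no unstable eigenvector satisfies both $v|_\omega=0$ and $Cv=0$, and no unstable adjoint eigenvector vanishes on $\omega$. So finitely many forces in $L^2(\omega)$ and finitely many functionals of $(v|_\omega,e)$ make the unstable part controllable and observable.

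Take an observer-based controller for that part. Subtract from its input the response of a stable rational approximation of the remaining part. If the approximation is close enough in $H_\infty$, the small gain theorem shows that this compensator stabilizes the system. Let $T_{11}\in\mathcal T$ be the resulting transfer function.

*Step 2: additional inputs and outputs.* Add inputs to the stabilized system that act through elements of $L^2(\omega)\times\mathbb R^d$. Each has a transfer column $t(s)\in\mathbb C^k$ to $e$. Add outputs that are functionals of $(v|_\omega,z,e)$. Each has a transfer row $t'(s)\in\mathbb C^{m+k}$ from $(u,y)$. Fix $s$ with $\operatorname{Re}s\ge0$.

The columns $t(s)$ span $\mathbb C^k$. Indeed, suppose that $\mu^*$ annihilates them. Let $(w,\zeta)$ solve the adjoint equation of the stabilized system with right-hand side $\mu^*Cv$. Then $w\in W_0$ and $\zeta=0$. So $w$ satisfies (2) on $W$ with $\mu+L^*w$ in place of $\mu$. Lemma 6.1(ii) gives $w=0$ and $\mu=0$.

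The rows $t'(s)$ span $\mathbb C^{m+k}$. If they annihilate $(u,y)$, the corresponding solution has $v\in W_0$, $z=0$ and $e=0$. Lemma 6.1(i) gives $v=0$ and $u=0$, and then $y=0$.

*Step 3: approximation.* Consider the closed ideals of $\mathcal A$ generated by the determinants of square matrices $Z_1$ of columns, and of square matrices $Z_2$ of rows. By Step 2, Theorem 4.3 and Remark 4.4, both ideals contain $n/(s+n)$. For $H=T^i-T_{11}$ we have
$$
\det Z_1\,\det Z_2\,H=Z_1\big(\operatorname{adj}Z_1\,H\operatorname{adj}Z_2\big)Z_2,\qquad \Big(\frac n{s+n}\Big)^2H\to H .
$$
So $H$ is a uniform limit of finite sums $\sum t\,\varphi\,t'$, with $\varphi\in\mathcal A$ vanishing at $\infty$. Averaging $\varphi(s)$ with $\overline{\varphi(\bar s)}$, we may take $\varphi\in\mathcal A_0$.

Hence there are finitely many additional inputs and outputs, with matrices $T_{12}$ of columns and $T_{21}$ of rows, and matrices $Q^i$ over $\mathcal A_0$, such that
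$$
\|T_{11}+T_{12}Q^iT_{21}-T^i\|_{H_\infty}<\varepsilon\qquad\text{for all }i.
$$
By density we may take $Q^i=(s+1)^{-2}\tilde Q^i$ with rational $\tilde Q^i$ over $\mathcal A_0$.

*Step 4: realization.* For $\sigma>0$, the filter
$$
\dot z_1=-z_1-\sigma\lambda z_2+o,\qquad \dot z_2=-z_2+\sigma\lambda z_1
$$
with input $o$ and output $z_2/\sigma$ is stable. Its transfer function is $\lambda/((s+1)^2+\sigma^2\lambda^2)$, and $\lambda$ enters through a skew-symmetric block.

Connect stable realizations of the $\tilde Q^i$ in parallel. Put such a filter, with parameter $\lambda_i$, in front of each input of $\tilde Q^i$, and call the result $Q$. Let $\Lambda^i$ be the switch with $\lambda_i=1$ and all other parameters zero. For this switch, $Q\to Q^i$ as $\sigma\to0$.

Let $T_{22}$ be the transfer function from the additional inputs $\iota$ to the additional outputs $o$. Let $\tilde T_{22}$ be a rational approximation of it over $\mathcal A_0$. Close the loop by $\iota=Q(o-\tilde T_{22}\iota)$. If $T_{22}-\tilde T_{22}$ is small, the loop is stable by the small gain theorem. Its transfer function
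$$
T_{11}+T_{12}\big(I-Q(T_{22}-\tilde T_{22})\big)^{-1}QT_{21}
$$
is within $\varepsilon$ of $T^i$ when $\sigma$ and $T_{22}-\tilde T_{22}$ are small enough.

Together with Step 1, this is a compensator of the required form. Multiplying its state by a small constant makes $\|R\|<\varepsilon$. It changes neither the switches nor the transfer functions. ∎

It remains to store the state $z$ in the fluid.

**Lemma 6.3.** *For each compensator there are forms $q_n$ as in Theorem 5.4 and injections $L_n$ with $\|L_n-L\|\le2\|R\|$ that have the following property. For every switch $\Lambda$ there is $\delta^\Lambda\in\mathcal D$ such that the systems $\Sigma(W,q_n;v_\infty+\delta^\Lambda/n,L_n)$ and $\hat\Sigma_\Lambda$ satisfy (a) and (b) of Lemma 4.1.*

*Proof.* *The modes.* Choose real $\varphi_1,\dots,\varphi_{d/2}\in C_c^\infty(1,2)$ with disjoint supports and $\int\varphi_j(t)^2(3-t)\,dt=2$. Let $\theta$ be smooth, with $\theta(t)=1$ for $t\le3$ and $\theta(t)=0$ for $t\ge7/2$. Put $\mathsf h(t)=1$ for $t\le0$ and $\mathsf h(t)=(1+t)e^{-t}$ for $t>0$. The real and imaginary parts of
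$$
\psi=\varphi_j(x_1)\theta(x_2)\psi^0,\qquad \psi^0=n^{-1}e^{inx_1}\,\mathsf h\big(n(x_2-3)\big),
$$
taken on $\mathcal O$ and extended by zero, are stream functions of $d$ fields in $W$.

Their Gram matrix in $L^2(\omega)$ tends to $I$. Orthonormalize them in $L^2(\omega)$ by a matrix that tends to $I$, and collect them in $\Phi_n:\mathbb C^d\to W$. Let $\pi_nv\in\mathbb C^d$ be the vector of their $L^2(\omega)$ products with $v$, so that $\pi_n\Phi_n=I$.

The columns $\phi$ of $\Phi_n$ tend to zero weakly in $L^2$ and satisfy $\|\phi\|_1\le cn$. Outside $\omega$ they are supported in the closure of $Y=(1,2)\times(3,4)$, and $\|\phi\|_{L^2(Y)}\le cn^{-1/2}$. We need three further properties.

First,
$$
n\,\pi_nw\to0\quad\text{for each }w\in W. \tag{10}
$$
This follows by integration by parts, since $n\psi$ tends to zero weakly in $L^2(\omega)$ and in $L^2(\partial\omega)$.

Second,
$$
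|a(\phi,w)|+|a(w,\phi)|\le cn^{-1/2}\|w\|_1\quad\text{for }w\in W_0. \tag{11}
$$
For the convection terms this follows from (1) and the bound on $\|\phi\|_{L^2(Y)}$. For $a_\gamma$, write $w=\nabla^\perp\chi$ on $Y$, with $\chi$ and $\nabla\chi$ vanishing on the bottom side. Move the factor $\varphi_j\theta$ from $\psi^0$ to $\chi$. The main term vanishes, because $\psi^0$ is biharmonic in $Y$ and $\varphi_j\theta\chi\in H_0^2(Y)$. After one integration by parts, the commutator terms are at most $c\|\psi^0\|_{H^1(Y)}\|\chi\|_{H^2(Y)}\le cn^{-1/2}\|w\|_1$.

Third, there is $\delta^\Lambda\in\mathcal D$ with
$$
n^{-1}b_{\delta^\Lambda}(\Phi_nz,\Phi_n\zeta)\to-\zeta^*\Lambda z. \tag{12}
$$
Indeed, for $\delta=\nabla^\perp\Psi$ only the term $\delta_1\partial_1$ in $\omega$ survives in this limit. It exchanges the sine and the cosine in each pair. The $j$th block is therefore skew-symmetric, with entries $\pm\frac12\int\Psi(t,3)\varphi_j(t)^2\,dt$. These numbers can be prescribed.

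*The forms.* Write $v=v'+\Phi_nz$ with $z=\pi_nv$, and likewise $w=w'+\Phi_n\zeta$. Then $\|v'\|+|z|\le c\|v\|$.

By (11), the forms $a(\Phi_nz,\cdot)$ and $a(\cdot,\Phi_n\zeta)$ extend from $W_0$ to forms $\epsilon_n(z,\cdot)$ and $\epsilon_n'(\cdot,\zeta)$ on $W$ of norm $O(n^{-1/2})$. Define $q_n$ by
$$
(a+q_n)(v,w)=\hat a_0\big((v',z),(w',\zeta)\big)+\epsilon_n(z,w')+\epsilon'_n(v',\zeta).
$$
This $q_n$ has finite rank. If $w\in W_0$, then $\zeta=0$ and $w'=w$. The right-hand side is then $a(v',w)+a(\Phi_nz,w)=a(v,w)$, so $q_n(v,w)=0$. The case $v\in W_0$ is analogous. Put $L_n=L+\Phi_nR$, which satisfies the stated bound for large $n$.

*The limit.* By (1) and (12),
$$
(a+q_n+n^{-1}b_{\delta^\Lambda})(v,w)=\hat a_\Lambda\big((v',z),(w',\zeta)\big)+o(1)\,(\|v'\|_1+|z|)(\|w'\|_1+|\zeta|).
$$
Hence (4) holds with $E=c\|v'\|_1^2$, which gives (a).

In (b), pass to a subsequence with $v_n'\rightharpoonup v$ in $W$ and $z_n\to z$. Then $\|v_n\|^2\to\|v\|^2+|z|^2$ and $Cv_n\to Cv$. Testing with $\Phi_n\zeta$ yields the equation of $\hat\Sigma_\Lambda$ for the test vector $(0,\zeta)$. By (10), $w-\Phi_n\pi_nw\to w$ in $W$. Testing with these fields yields the equation for $(w,0)$. ∎

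## 7. Perturbed linearizations and the limits of robust stabilization

The main result combines the two preceding sections.

**Theorem 7.1.** *Consider the setup of Sections 2 and 3, and let Assumption 3.1 hold. Let $T^1,\dots,T^J\in\mathcal T$, $L\in\mathcal L(\mathbb R^k,V^0)$, $l\in\mathbb N$ and $\varepsilon>0$. Then there are $\delta,\delta^1,\dots,\delta^J\in\mathcal D$ and an injection $L'$ with*
$$
|\delta|_*<\varepsilon,\qquad\|\delta^i\|_{C^l}<\varepsilon,\qquad\|L'-L\|<\varepsilon,
$$
*such that for each $U^i=v_\infty+\delta+\delta^i$ the operator $A_{U^i}+L'C$ is exponentially stable and*
$$
\|T_{U^i,L'}-T^i\|_{H_\infty}<\varepsilon .
$$
*If Assumption 3.1 fails, then the pairs $T_{v_\infty+\delta,L}$, over all $\delta\in\mathcal D$ and all stabilizing $L$, are not dense in $\mathcal T$.*

*Proof.* Apply Lemma 6.2 with $\varepsilon/3$, and then Lemma 6.3. Fix $n$ large and put $\delta^i=\delta^{\Lambda^i}/n$ and $L'=L_n$. By Lemma 4.1, the systems $\Sigma(W,q_n;v_\infty+\delta^i,L')$ are stable, with transfer functions within $2\varepsilon/3$ of $T^i$. By Theorem 5.4 the pair $(W,q_n)$ is attainable. Definition 4.2 now provides $\delta$.

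Conversely, let $(s,w,\mu)$ violate Assumption 3.1. Since $b_\delta(\cdot,w)=0$ for $\delta\in\mathcal D$, equations (2) and (3) give $(Bu+Le,w)=\mu^*(e-y)$. That is,
$$
(\mu-L^*w)^*\,T_{v_\infty+\delta,L}(s)=[\,(B^*w)^*\ \ \mu^*\,].
$$
So appending this fixed nonzero row to $T_{v_\infty+\delta,L}(s)$ always gives a matrix of rank at most $k$. Since $m\ge1$, this condition defines a proper closed subset of $\mathcal T$. ∎

In the following corollaries, Assumption 3.1 is understood. The first is the converse of [8, Thm. 4.3], where the injection is kept fixed.

**Corollary 7.2.** *For every $L$ in a dense $G_\delta$ subset of $\mathcal L(\mathbb R^k,V^0)$, the pairs $T_{v_\infty+\delta,L}$ with $\delta\in\mathcal D$ and $A_{v_\infty+\delta}+LC$ exponentially stable are dense in $\mathcal T$. If such an $L$ also stabilizes the nominal system, the perturbations $[\delta_N\ \delta_M]$ are therefore dense in $\mathcal A_0^{k\times(m+k)}$.*

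*Proof.* Fix a target and a tolerance. The set of $L$ for which some $\delta$ reaches the target within that tolerance is open, and it is dense by Theorem 7.1. Since $\mathcal T$ is separable, Baire's theorem applies. ∎

**Corollary 7.3.** *Every real, rational, strictly proper $k\times m$ transfer function is a limit, in the graph topology, of transfer functions of stabilizable and detectable Oseen systems $(A_{v_\infty+\delta},B,C)$ with $\delta\in\mathcal D$.*

*Proof.* The given function has a left coprime factorization in $\mathcal T$. It has full row rank on the closed half plane including $\infty$, and so has every sufficiently close $T_{U,L}$.

Such an Oseen system is detectable by $L$. Suppose that $w$ is an adjoint eigenvector of $A_U$ for an eigenvalue $s$ with $\operatorname{Re}s\ge0$, and that $B^*w=0$. Then (3) gives $(L^*w)^*T_{U,L}(s)=0$, so $L^*w=0$. This contradicts the stability of $A_U+LC$. By the Hautus test the system is stabilizable. ∎

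Now let $L$ stabilize the nominal system, and let $T=T_{v_\infty,L}$. The normalized factorization is one such choice. Let $u=Ky$ be a minimally realized, finite-dimensional controller that stabilizes the nominal system. With a right coprime factorization $K=K_1K_2^{-1}$, put
$$
Y=\begin{bmatrix}-K_1\\K_2\end{bmatrix},\qquad Z=Y(TY)^{-1},\qquad \varrho(K)=\|Z\|_{H_\infty}^{-1}.
$$
This is the coprime factor margin: $K$ tolerates all perturbations of $T$ of norm less than $\varrho(K)$ [6, 11].

**Corollary 7.4.** *For every $\varrho>\varrho(K)$ there are $\delta\in\mathcal D$ and a stabilizing injection $L'$ arbitrarily close to $L$ such that*
$$
\|T_{v_\infty+\delta,L'}-T\|_{H_\infty}<\varrho,
$$
*the Oseen system at $v_\infty+\delta$ is stabilizable and detectable, and its closed loop with $K$ has an exponentially growing solution.*

*Proof.* Choose $\theta>0$ and a complex matrix $X$ of rank one with $\|X\|<\varrho$, such that $XZ(i\theta)$ has an eigenvalue $-t<-1$. Put
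$$
\Delta_\sigma(s)=\frac{\sigma X}{s-i\theta+\sigma}+\frac{\sigma\bar X}{s+i\theta+\sigma}.
$$
The entries of $\Delta_\sigma$ lie in $\mathcal A_0$, and $\|\Delta_\sigma\|_{H_\infty}\to\|X\|$ as $\sigma\to0$. Moreover,
$$
\det(I+\Delta_\sigma Z)(i\theta+\sigma\lambda)\to1-\frac t{1+\lambda}
$$
locally uniformly for $\operatorname{Re}\lambda>0$. The limit vanishes at $\lambda=t-1$. Fix a small $\sigma$. By Hurwitz's theorem, for every $T'\in\mathcal T$ close to $T+\Delta_\sigma$, the matrix
$$
T'Y=\big(I+(T'-T)Z\big)\,TY
$$
is singular at some $s_0$ with $\operatorname{Re}s_0>0$.

Pairs of full row rank are dense in $\mathcal T$. To see this, approximate by a rational pair $[0\ I]+C_r(sI-A_r)^{-1}[B_r\ L_r]$ and perturb it so that $(A_r-L_rC_r,B_r)$ is controllable. By Theorem 7.1 and the proof of Corollary 7.3, we may thus take $T'=T_{v_\infty+\delta,L'}$ for a stabilizable and detectable Oseen system.

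Take $\xi\neq0$ with $T'(s_0)Y(s_0)\xi=0$. Put $u=K_1(s_0)\xi$ and $y=K_2(s_0)\xi$, so that $(u,y)\ne0$. The solution of (3) with data $(u,-y)$ has $e=0$. Thus $(s_0I-A_{v_\infty+\delta})v=Bu$ and $Cv=y$. Since $e^{s_0t}(u,y)$ is also a trajectory of $K$, we have a growing closed-loop solution. ∎

*Remark 7.5.* By [8], the errors above cannot tend to zero in $H^{3/2+\varepsilon_0}$ unless the target is the nominal pair. The case $J=2$ of Theorem 7.1 does concern small errors. Take $T^1=T_{v_\infty,L}$ and any $T^2$. The steady flow $U^1$ has almost the factors and the injection of $v_\infty$. Yet the error $U^2-U^1$, whose $C^l$ norm is below $2\varepsilon$, moves its factors to within $\varepsilon$ of $T^2$, with the same injection. So the convergence in [8, Thm. 6.6] has no modulus that is uniform over forced steady flows whose factors and injections lie in given neighbourhoods. This holds even with $\Omega$, $\nu$, $\gamma$, $B$ and $C$ fixed.

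## 8. Conclusion

In the setup considered here, and under Assumption 3.1, the only closed conditions that the perturbed factors always satisfy are those that define $\mathcal T$: reality, stability and the value at infinity. The unstructured uncertainty model of [8] therefore cannot be replaced by a smaller closed one that covers all smooth solenoidal errors. Its margin is exact for every finite-dimensional stabilizing controller.

Any improvement must use more information, such as a bound on the error together with interior resolvent estimates for the given flow. The theorem does not describe the perturbations generated by a bounded set in $H^{3/2+\varepsilon_0}$ around a fixed flow. It also leaves open whether the outflow corner can be replaced by an arbitrary interior region, and what happens in three dimensions.
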